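# The Price of Nested Predictions on DAG-Structured Label Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical multi-label classifier usually traces its precision-recall curve by adding labels as the label budget grows, never withdrawing one. Bi and Kwok (2011) state that their CSSAG algorithm, which works in this way, is optimal at every budget on directed acyclic graphs (DAGs). We show that when a label needs only one predicted parent, no such *nested* method can be optimal, whatever its running time. For real-valued scores and $N\ge10$ labels, the best worst-case approximation ratio is exactly $\sqrt{N/2-1}$. Randomization lowers it to $\frac14\ln N+O(1)$. Pooling the expected budget over a test set lowers it to $(1+o(1))\ln N/\ln\ln N$. On hierarchies with $k$ more arcs than a tree, the last two ratios are exactly $k+1$. These lower bounds use negative scores, and the upper bounds assume access to optimal label sets. Even when the scores are true label probabilities, no ratio below $2/\sqrt3$ can be guaranteed. We also show that when a label needs all its parents, CSSAG can lose a factor linear in $N$.

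## 1. Introduction

In gene function prediction and text categorization, the predicted labels must respect a hierarchy. The right number of labels depends on the user, so classifiers are commonly compared along a whole precision-recall (PR) curve (Vens et al., 2008). This curve is normally produced by lowering a threshold or moving down a ranking. The predictions along it are therefore nested.

Bi & Kwok (2011) proposed to learn a real-valued score for each label, and then to find the consistent prediction of largest total score within a budget of $L$ labels. On trees, they solve a fractional form of this problem with the Condensing Sort and Select Algorithm (CSSA) of Baraniuk & Jones (1994). Their extension to DAGs, CSSAG, has two versions. In the AND version a label needs all its parents, and in the OR version it needs one. Their Theorems 1 and 2, whose proofs were deferred, assert that both versions are optimal. Later work on hierarchical ranking builds on these algorithms (Ye et al., 2022).

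The cost of nestedness has been studied mainly for monotone objectives, where it is often a constant (Bernstein et al., 2022). For monotone submodular functions, Bienkowski et al. (2026) place it between $1.25$ and $1.373$. For rooted subtrees of an undirected graph with nonnegative prizes, Disser et al. (2024) place it between $17/16$ and $2$, given an additive slack in the budget. These results do not cover scores of both signs, which regressors produce and which Bi and Kwok explicitly allow.

Closer in spirit is cardinality robustness, where one set from a downward-closed family must serve every budget (Hassin & Rubinstein, 2002). Square-root deterministic bounds (Kakimura & Makino, 2013) and roughly logarithmic randomized bounds (Kobayashi & Takazawa, 2017) are known there. We borrow from that literature the idea of competing options at separated scales. Our setting differs in that the union of two consistent label sets is consistent, so feasibility never forces a choice between them.

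In this paper, we show that both optimality theorems for CSSAG are false, and determine how much of the OR theorem any nested method can recover for real-valued scores. Table 1 summarizes the answer. The bound $k+1$ generalizes the existence of an optimal nested predictor on trees, which is the case $k=0$. All lower bounds are unconditional. The upper bounds are existence results, and we make no claim about their running time.

*Table 1.* Best worst-case ratio under the OR rule with real-valued scores.

| predictor | $N$ labels | $k\ge1$ more arcs than a tree |
|---|---|---|
| deterministic | $\sqrt{N/2-1}$, for $N\ge10$ | unbounded |
| randomized | $\frac14\ln N+O(1)$ | $k+1$ |
| pooled | $(1+o(1))\ln N/\ln\ln N$ | $k+1$ |

Section 2 reviews the prediction problem, and Section 3 proves the bounds in Table 1. Section 4 treats nonnegative scores, including the counterexample for the AND rule. Section 5 concludes.

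## 2. Prediction under a Label Budget

A hierarchy is a DAG on $N$ nodes whose only source is the root $0$. Let $n=N-1$. Its number of *excess arcs* is $k=\sum_{i\ne0}(|\mathrm{pa}(i)|-1)$, where $\mathrm{pa}(i)$ is the set of parents of $i$.

Each node has a score $w_i\in\mathbb R$. As the root is always predicted, we set $w_0=0$, omit the root from label sets, and write the budget as $x=L-1$. Let $|\psi|=\sum_{i\ne0}\psi_i$ and $w(A)=\sum_{i\in A}w_i$.

Until Section 4.2 we use the OR rule. A vector $\psi$ is *consistent* if $\psi_0=1$ and $0\le\psi_i\le\max_{j\in\mathrm{pa}(i)}\psi_j$ for all $i\ne0$. This is how we read the OR constraint of Bi & Kwok (2011) for fractional vectors. Their problem (4) is then

$$\mathrm{OPT}(x)=\max\{w^T\psi:\ \psi\text{ is consistent},\ |\psi|\le x\}.$$

A set $A$ is consistent if each of its nodes has a parent in $A\cup\{0\}$. Our lower bounds always compare with such sets, so they do not exploit fractional optima.

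**The envelope.** Let $h$ be the smallest concave nondecreasing function on $[0,\infty)$ with $h(|A|)\ge w(A)$ for every consistent set $A$. A consistent vector is the average of its level sets $\{i\neq0:\psi_i\ge t\}$ over $t\in(0,1]$, and these sets are consistent. By Jensen's inequality,

$$w^T\psi\le h(|\psi|),\qquad\text{and so}\qquad\mathrm{OPT}(x)\le h(x).\tag{1}$$

If $h\equiv0$, predicting nothing is optimal, and we ignore this case. Otherwise, $h$ is a polygon that starts at the origin and has breakpoints $(c_1,v_1),\dots,(c_m,v_m)$, increasing in both coordinates. Each breakpoint equals $(|A_i|,w(A_i))$ for a consistent set $A_i$. Let $\lambda_i$ be the slope to the left of $c_i$, so that $\lambda_1>\dots>\lambda_m>\lambda_{m+1}:=0$. Then $A_i$ maximizes $w(A)-\lambda_i|A|$ over consistent sets.

**Chains.** A *chain* is a sequence $\emptyset=S_0\subset S_1\subset\dots\subset S_t$ of consistent sets, and $S_t$ is its *top*. At a real budget $x\in[|S_{j-1}|,|S_j|]$, it predicts $S_{j-1}$ fully and spreads the remaining budget evenly over $S_j\setminus S_{j-1}$. At larger budgets than $|S_t|$, it predicts $S_t$. These predictions are consistent and nondecreasing in $x$. Their value is the polygon through the points $(|S_j|,w(S_j))$, continued as a constant. In particular, a single set of size $c$ and score $v$ has value $v\min\{1,x/c\}$.

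CSSA and CSSAG use $L$ only to decide when to stop and how much of the last group of labels to take. Their outputs are thus nondecreasing in $L$. This already contradicts Theorem 2 of Bi & Kwok (2011).

**Example.** Take the paths $0\to a\to z_1$ and $0\to b_1\to b_2\to b_3$, together with the arcs $b_3\to z_1$ and $b_3\to z_2$. Give $z_1$ and $z_2$ score $1$, and all other nodes score $0$. The only nonempty consistent set with average score at least $1/2$ is $\{a,z_1\}$, so optimality at $x=2$ forces $\psi_a=1$. Optimality at $x=5$ forces $\psi=1$ on $b_1,b_2,b_3,z_1,z_2$, and hence $\psi_a=0$.

## 3. Tight Bounds for Real-Valued Scores

We consider three kinds of predictor. Each knows the hierarchy and the scores, and has unlimited running time.

**Definition 3.1** (Nested predictor). *A nested predictor is a sequence of consistent vectors $\psi^1\le\dots\le\psi^n$ with $|\psi^x|\le x$. It has ratio $R$ if $w^T\psi^x\ge\mathrm{OPT}(x)/R$ for all $x$.*

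**Definition 3.2** (Randomized predictor). *A randomized predictor is a distribution over nested predictors. It has ratio $R$ if $\mathbb E[w^T\psi^x]\ge\mathrm{OPT}(x)/R$ for all $x$.*

PR curves are usually computed from counts summed over the test set. A method may then give different numbers of labels to different samples, as a common threshold does.

**Definition 3.3** (Pooled predictor). *Given $M$ samples with scores $w^1,\dots,w^M$ on one hierarchy, a pooled predictor outputs random consistent vectors $\psi^{s,B}$ for each sample $s$ and each $B=1,\dots,Mn$. They are nondecreasing in $B$ and satisfy $\mathbb E\sum_s|\psi^{s,B}|\le B$. It has ratio $R$ if, for every $B$, its expected total score is at least $1/R$ times the best total score of consistent vectors with total size at most $B$.*

For each kind, take the infimum of the achievable ratios on an instance, and then the supremum over instances with $N$ nodes. We denote the results by $R_{\rm det}(N)$, $R_{\rm rand}(N)$ and $R_{\rm pool}(N)$.

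### 3.1. Gate Hierarchies

All lower bounds in this section come from one construction of depth two. It makes options mutually exclusive by letting a large prize cancel a large cost only once. Cancellation between prizes and costs also underlies the hardness of net-worth maximization (Feigenbaum et al., 2001).

Let $Z_1,\dots,Z_m$ be nonempty, pairwise intersecting sets of nodes, called *prizes*, and let $v_1,\dots,v_m>0$. The root has children $g_1,\dots,g_m$, called *gates*, and the children of $g_i$ are the nodes of $Z_i$. Each prize has score $W$, and $g_i$ has score $v_i-W|Z_i|$. Thus $\{g_i\}\cup Z_i$ is consistent, with size $c_i=|Z_i|+1$ and score $v_i$. To reach a prescribed $N$, we attach leaves of score zero to the root.

**Lemma 1.** *Fix $\delta>0$ and let $W$ be sufficiently large. For every finite nondecreasing sequence of consistent vectors, there is an index $i$ such that every $\psi$ in the sequence satisfies*

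$$w^T\psi\le v_i\min\{1,|\psi|/c_i\}+\delta.$$

*Proof.* Write $\gamma_j=\psi_{g_j}$, and define the following sum over all prizes $z$:

$$D=\sum_z\Big(\sum_{j:\,z\in Z_j}\gamma_j-\psi_z\Big).$$

By consistency, each term is nonnegative. Moreover,

$$w^T\psi=\sum_jv_j\gamma_j-WD,\qquad|\psi|\ge\sum_jc_j\gamma_j-D.$$

Hence every vector of positive value has $D\le\theta:=\sum_jv_j/W$.

If no vector in the sequence has positive value, any index works. Otherwise take the last such vector, and let $\gamma_i$ be its largest gate coordinate. Every prize has $\psi_z\le\gamma_i$, and every $Z_j$ meets $Z_i$. The terms with $z\in Z_i$ therefore give $\sum_{j\ne i}\gamma_j\le D\le\theta$. By monotonicity, $\sum_{j\ne i}\gamma_j\le\theta$ also holds for all earlier vectors.

Thus every vector of positive value satisfies $w^T\psi\le v_i\gamma_i+\theta\max_jv_j$ and $\gamma_i\le\min\{1,(|\psi|+\theta)/c_i\}$. Choose $W$ so that $2\theta\max_jv_j\le\delta$. ∎

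We say that the sequence *commits* to the smallest such index $i$.

### 3.2. Deterministic Prediction

A single node with two parents already produces the worst case.

**Theorem 1.** *For $N\ge10$, $R_{\rm det}(N)=\sqrt{N/2-1}$. The lower bound holds on hierarchies of depth two with one excess arc.*

*Proof.* Let $R=\sqrt{(N-2)/2}$.

*Lower bound.* Let $Z_2$ contain $N-3$ prizes, and let $Z_1$ consist of one of them. Set $v_1=1$ and $v_2=R$. Then $c_1=2$ and $c_2=N-2$.

A predictor that commits to $1$ obtains at most $1+\delta$ at budget $N-2$, where the optimum is at least $R$. One that commits to $2$ obtains at most $2R/(N-2)+\delta=1/R+\delta$ at budget $2$, where the optimum is at least $1$. Let $\delta\to0$.

*Upper bound.* Take any instance, with breakpoints as in Section 2. We have $h(x)\le\min\{\lambda_1x,v_m\}$. If $m=1$, the single set $A_1$ is optimal, so assume $m\ge2$.

Suppose first that $A_1\not\subseteq A_m$. Then $c_m\le N-2$. Also $c_1\ge2$, since otherwise adding $A_1$ to the maximum-score set $A_m$ would increase its score. The single set $A_1$ has ratio $v_m/v_1$, and the single set $A_m$ has ratio $\lambda_1c_m/v_m$. The product of these ratios is $c_m/c_1\le R^2$, so one of them is at most $R$.

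Now suppose that $A_1\subset A_m$, and use the chain $\emptyset\subset A_1\subset A_m$. Rescale the axes so that its value $F$ passes through $(1,1)$ and $(c,1+t)$, where $1<1+t<c\le n$. In these units, $h(x)\le\min\{x,1+t\}$. As $F$ is concave and nondecreasing, $\min\{x,1+t\}/F(x)$ is largest at $x=1+t$. There it is at most

$$\frac{1+t}{1+t^2/(n-1)}\le\frac{1+\sqrt n}{2}=:R'.$$

The inequality holds because the quadratic $R't^2/(n-1)-t+R'-1$ has discriminant zero. Finally, $R'\le\sqrt{(n-1)/2}=R$ for $n\ge9$. ∎

Exceeding the budget does not remove the loss. If the predictor may use $\beta x$ labels, the same construction with $v_2=\sqrt{(N-2)/(2\beta)}$ gives the lower bound $\sqrt{(N-2)/(2\beta)}$.

### 3.3. Randomized Prediction

Writing a concave function as a positive combination of functions $\min\{x,c\}$ is a standard device (see, e.g., Goel & Estrin, 2005). Here its coefficients provide both the predictor and the matching lower bound.

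**Lemma 2.** *Let $h$ be a concave polygon with breakpoints and slopes as in Section 2, and put $y_i=(\lambda_i-\lambda_{i+1})c_i/v_i$. Then*

$$h(x)=\sum_iy_iv_i\min\{1,x/c_i\},\tag{2}$$

$$Y:=\sum_iy_i=1+\sum_{i=2}^m\lambda_i\Big(\frac{c_i}{v_i}-\frac{c_{i-1}}{v_{i-1}}\Big)\le1+\frac14\ln\frac{c_m}{c_1}.\tag{3}$$

*Proof.* The two sides of (2) vanish at zero and have the same slopes. The identity in (3) follows from summation by parts and $\lambda_1c_1=v_1$.

On $[c_{i-1},c_i]$, write $h(x)=a+\lambda_ix$ with $a\ge0$, and let $\eta=\lambda_ix/h(x)$. The $i$th summand in (3) is the increase of $\eta$ over this interval. Since $d\eta/d\ln x=\eta(1-\eta)\le1/4$, the summand is at most $\frac14\ln(c_i/c_{i-1})$. ∎

**Theorem 2.** *For $N\ge5$,*

$$1+\tfrac14\ln(N/5)\le R_{\rm rand}(N)\le1+\tfrac14\ln N.$$

*Proof.* For the upper bound, choose the single set $A_i$ with probability $y_i/Y$. By (2), the expected value is $h(x)/Y$. Now apply (1) and (3).

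For the lower bound, let $m=\lfloor(N-1)/2\rfloor$ and $Z_i=\{z_1,\dots,z_i\}$ for $i\le m$. Then $c_i=i+1$, and we set $v_i=\sqrt{c_i}$. Let $y_i$ and $Y$ be given by Lemma 2 for the polygon with these breakpoints. Define the symmetric matrix

$$\kappa_{ij}=\min\Big\{\sqrt{c_i/c_j},\sqrt{c_j/c_i}\Big\}.$$

Evaluating (2) at $x=c_i$ gives $\sum_jy_j\kappa_{ij}=1$ for every $i$.

A nested predictor that commits to $i$ has $w^T\psi^{c_j}/v_j\le\kappa_{ij}+\delta$ for all $j$. So every nested predictor satisfies

$$\sum_jy_j\,\frac{w^T\psi^{c_j}}{v_j}\le1+\delta Y.$$

For a randomized predictor of ratio $R$, the left side has expectation at least $Y/R$. Letting $\delta\to0$ gives $R_{\rm rand}(N)\ge Y$. Finally, the identity in (3) gives

$$Y=1+\sum_{c=2}^m\frac1{(\sqrt c+\sqrt{c+1})^2}\ge1+\sum_{c=2}^m\frac1{4c+2}\ge1+\frac14\ln\frac{2m+3}5,$$

and $2m+3\ge N$. ∎

### 3.4. Pooled Prediction

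Pooling lets one sample use the budget that another leaves unused. We first reduce upper bounds to the case of one sample.

**Lemma 3.** *Suppose that each sample $s$, with envelope $h_s$, has a random nondecreasing family of consistent vectors indexed by real $x\ge0$. Suppose that its expected size is at most $x$ and its expected value is at least $h_s(x)/R$. Then there is a pooled predictor of ratio $R$.*

*Proof.* Maximize $\sum_sh_s(x_s)$ subject to $\sum_sx_s\le B$ by filling the edges of all the envelopes in decreasing order of slope. The resulting allocations $x_s(B)$ are nondecreasing in $B$. By (1), their total value bounds the pooled optimum from above. Run the family of sample $s$ at $x_s(B)$. ∎

For lower bounds, take integers $m\ge1$ and $r\ge2$, and a real number $q\in(1,r)$. Let $\mathcal G(m,q,r)$ be the gate hierarchy with $c_i=r^i$ and $v_i=q^i$ in which the sets $Z_i$ share one prize and are otherwise disjoint. It has at most $2r^m$ nodes and exactly $m-1$ excess arcs.

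**Lemma 4.** *On any number $M$ of identical samples with hierarchy $\mathcal G(m,q,r)$, the ratio $R$ of a pooled predictor satisfies*

$$\frac mR\le\frac q{q-1}+\frac{mq}r+m\delta.$$

*Proof.* Let $p_i$ be the expected fraction of samples that commit to $i$. At $B=Mc_j$, the optimum is at least $Mv_j$. A sample committed to $i\le j$ earns at most $v_i+\delta$. A sample committed to $i>j$ earns at most $(q/r)^{j+1}|\psi|+\delta$. Taking expectations and dividing by $Mv_j$ gives

$$\frac1R\le\sum_{i\le j}p_iq^{i-j}+\frac qr+\delta.$$

Sum over $j$ and use $\sum_ip_i=1$. ∎

**Theorem 3.** *As $N\to\infty$, $R_{\rm pool}(N)=(1+o(1))\ln N/\ln\ln N$.*

*Proof.* For the lower bound, apply Lemma 4 with

$$r=\lceil\ln N\rceil,\qquad q=\sqrt{\ln\ln N},\qquad m=\lfloor\ln(N/2)/\ln r\rfloor,$$

and let $\delta\to0$. The right side in Lemma 4 is then $1+o(1)$, while $m=(1+o(1))\ln N/\ln\ln N$.

For the upper bound, let $R\ge2$ be the smallest integer with $R^R\ge N$. Then $R=(1+o(1))\ln N/\ln\ln N$. We construct the family required by Lemma 3 for one sample.

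The densities $d_i=v_i/c_i$ of the breakpoints decrease, and $d_1/d_m\le n<R^R$. Group the breakpoints by the value of $\lfloor\log_R(d_1/d_i)\rfloor$. This gives $t\le R$ groups of consecutive breakpoints. Let $T_j$ be the set of the last breakpoint in group $j$, with score $u_j$ and density $e_j$, and let $u_0=0$.

Choose $T_j$ with probability $(u_j-u_{j-1})/(Ru_j)$. These probabilities sum to at most one. With the remaining probability, predict nothing. If $T_j$ is chosen, then at budget $x$ give each of its nodes the value

$$\theta_j(x)=\min\Big\{1,\max\Big\{0,\frac{h(x)-u_{j-1}}{u_j-u_{j-1}}\Big\}\Big\}.$$

This family is consistent and nondecreasing. Its expected value is $\sum_j\theta_j(x)(u_j-u_{j-1})/R=h(x)/R$, and its expected size is

$$K(x)=\sum_j\frac{\theta_j(x)(u_j-u_{j-1})}{Re_j}.$$

Let breakpoint $i$ belong to group $J$. Only indices $j\le J$ contribute to $K(c_i)$, and $Re_J\ge d_i$. Hence $K(c_i)\le v_i/(Re_J)\le c_i$. The function $K$ vanishes at zero, is linear on each edge of $h$, and is constant after $c_m$. So $K(x)\le x$ for all $x$. ∎

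### 3.5. Hierarchies That Are Close to Trees

A hierarchy with $k$ excess arcs has up to $2^k$ spanning trees directed away from the root, and every consistent set is a rooted subtree of one of them. Choosing a tree at random therefore suggests a ratio of $2^k$. We show that $k+1$ chains are enough.

Algorithm 1 processes the sets $A_1,\dots,A_m$ in order. In each round, it tries to attach the labels not seen before to the existing chains. It opens a new chain only if one of these labels is a parent of an earlier label. Each such event uses up an excess arc.

**Algorithm 1** Covering the envelope by chains.

1. Start with one chain, whose top is $\emptyset$, and set $U\leftarrow\emptyset$.
2. For $i=1,\dots,m$, set $X\leftarrow A_i\setminus U$ and do the following.
   - **(a)** If some arc goes from $X$ to $U$, open the new chain $\emptyset\subset A_i$.
   - **(b)** Otherwise:
     - Assign each node of $U$ to a chain whose top contains it, and assign the root to the first chain.
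     - Fix a parent in $A_i\cup\{0\}$ for each node of $X$.
     - From each node of $X$, follow the fixed parents until reaching $U\cup\{0\}$. Let $X_j$ be the set of nodes whose walk ends at a node assigned to chain $j$.
     - Extend each chain $j$ by $X_j$, if this set is nonempty.
   - **(c)** Set $U\leftarrow U\cup A_i$.

**Theorem 4.** *Let the hierarchy have $k$ excess arcs and arbitrary real scores.*

*(i) Algorithm 1 produces at most $k+1$ chains, whose values satisfy $\sum_jF_j(x)\ge h(x)$ for all $x\ge0$. Hence the best of them is within a factor $k+1$ of the optimum at each budget, and there are randomized and pooled predictors of ratio $k+1$.*

*(ii) No ratio below $k+1$ can be guaranteed on all such instances by randomized or pooled predictors. If $k\ge1$, taking the best of $k$ nested predictors at each budget guarantees no ratio that depends only on $k$.*

*Proof.* (i) By induction, after each round $U$ is the union of the tops. It is also a union of sets $A_i$, and so is consistent.

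*Number of chains.* Consider

$$e(U)=\sum_{u\in U}\big(|\mathrm{pa}(u)\cap(U\cup\{0\})|-1\big).$$

Each term is nonnegative, $e(U)$ never decreases, and $e(U)\le k$. In a round that uses (a), some node of $U$ gains a parent, so $e(U)$ increases. Thus at most $k$ new chains are opened.

*Quality of the increments.* We claim that every set added to a chain in round $i$ has average score at least $\lambda_i$. In case (a), this is the inequality $v_i/c_i\ge\lambda_i$.

In case (b), the fixed parents show that each extended top is consistent. The set $A_i\setminus X_j$ is also consistent. Indeed, each node of $X\setminus X_j$ keeps its fixed parent. Each node of $A_i\cap U$ has a parent in $A_i\cup\{0\}$, and that parent is not in $X$, because no arc goes from $X$ to $U$. Since $A_i$ maximizes $w(A)-\lambda_i|A|$, comparing it with $A_i\setminus X_j$ gives $w(X_j)\ge\lambda_i|X_j|$.

*Covering the envelope.* Lay the increments of all chains end to end, in the order in which they were made. Give each a length equal to its size, and spread its score uniformly along that length. After round $i$, the total length is the sum of the sizes of the tops, which is at least $|U|\ge c_i$.

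With $c_0=0$, every position in $(c_{i-1},c_i)$ therefore belongs to round $i$ or an earlier round. Its score density is at least $\lambda_i$. So, for $x\le c_m$, the first $x$ units have total score at least $h(x)$.

These units form an initial part of each chain $j$, of some length $x_j\le x$. All increments have positive score, so each $F_j$ is nondecreasing. Hence

$$\sum_jF_j(x)\ge\sum_jF_j(x_j)\ge h(x).$$

For $x>c_m$, the inequality follows by monotonicity. A uniformly random chain has ratio $k+1$ by (1), and Lemma 3 gives the pooled predictor.

(ii) Use $\mathcal G(k+1,q,q^2)$ with an integer $q\to\infty$ and $\delta\to0$. The lower bound on $R$ in Lemma 4 tends to $k+1$. This also covers randomized predictors, which are pooled predictors with $M=1$.

Given $k$ nested predictors, there is an index $j$ to which none commits. At budget $c_j$, each of them obtains at most $v_j/q+\delta$, while the optimum is at least $v_j$. ∎

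## 4. Nonnegative Scores

### 4.1. The OR Rule

Negative scores are necessary for the unbounded ratios above. Suppose that $w\ge0$. Build a chain by repeatedly extending its top $S$ to $S\cup A$, where the consistent set $A\not\subseteq S$ maximizes $d=w(A\setminus S)/|A\setminus S|$. Every consistent set $A'$ then has $w(A')\le w(S)+d|A'|$. So the value $F$ of the chain satisfies $h(x_0)\le F(x)+x_0F'(x)$ for every $x_0$ and almost every $x$. Integration gives $F(x_0)\ge(1-1/e)h(x_0)$. This is the classical greedy argument of Nemhauser et al. (1978).

A constant loss remains, even for pooled predictors with perfectly learned scores. When the scores are true label probabilities, the objective is the expected number of true positives.

**Theorem 5.** *No ratio below $2/\sqrt3$ can be guaranteed by pooled predictors, even if the scores are the marginal probabilities of a distribution over consistent label sets.*

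*Proof.* Let $q=1+\sqrt3$ and $r=3+\sqrt3$, and let $m$ and $\Lambda$ be large. For $i=1,\dots,m$, attach to the root a path $P_i$ of $\lceil\Lambda r^i\rceil$ nodes with score zero. Add leaves $z_1,\dots,z_m$, where $z_j$ is a child of the last node of $P_i$ for every $i\ge j$. Choose their scores so that $w_{z_1}+\dots+w_{z_j}=q^j$ for all $j$.

Take $M$ identical samples and a pooled predictor of ratio $R$. At budget $B_t=M(\lceil\Lambda r^t\rceil+m)$, the optimum is at least $Mq^t$. Let $y_i(t)$ be the expected coordinate of the last node of $P_i$ at this budget, averaged over the samples. It lies in $[0,1]$ and is nondecreasing in $t$.

Coordinates do not increase along a path. The budget constraint therefore gives

$$\sum_ir^{i-t}y_i(t)\le1+\delta,\qquad\text{where }\delta=(m+1)/\Lambda.$$

Let $t\ge2$. Bound the coordinate of $z_j$ by $1$ if $j<t$, and by the sum of its parents' coordinates otherwise. This gives

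$$\frac1R\le\frac1q+\sum_{i\ge t}\Big(q^{i-t}-\frac1q\Big)y_i(t).$$

Add half the slack of the budget constraint to the right side. Since $1/q+1/2=\sqrt3/2$,

$$\frac1R\le\frac{\sqrt3+\delta}2+\sum_ia_{i-t}\,y_i(t),\qquad a_d=\max\{q^d-1/q,0\}-\frac{r^d}2.\tag{4}$$

Here $a_1=0$, and $a_d<0$ for $d\ge2$ because $(r/q)^2=3$. Also $a_{-d}=-r^{-d}/2$ for $d\ge1$, and

$$a_0=1-\frac{\sqrt3}2=\sum_{d\ge1}\frac{r^{-d}}2.$$

As $y_i(t)\ge y_i(i)$ for $t\ge i$, each $i$ satisfies

$$\sum_{t=2}^ma_{i-t}\,y_i(t)\le y_i(i)\Big(a_0-\sum_{d=1}^{m-i}\frac{r^{-d}}2\Big)\le a_0r^{i-m}.$$

These bounds sum to less than $1$. Averaging (4) over $t=2,\dots,m$ gives

$$\frac1R\le\frac{\sqrt3+\delta}2+\frac1{m-1}.$$

Taking $m$ large, and then $\Lambda$ large, proves the bound for nonnegative scores.

To obtain probabilities, divide the leaf scores by $q^m$. Replace $P_m$ by $Q$ copies, and give each node of these copies the score $1/Q$. These scores are the marginals of the following distribution: select one copy uniformly, and include each leaf independently with probability equal to its score. Define $y_m(t)$ using the largest coordinate among the last nodes of the copies. The argument is unchanged, except for an extra score of at most $B_t/(MQ)$ per sample. This vanishes as $Q\to\infty$. ∎

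### 4.2. The AND Rule

Under the AND rule, consistency means $0\le\psi_i\le\min_{j\in\mathrm{pa}(i)}\psi_j$. Consistent sets are then closed under intersection as well as union, and one chain attains the whole envelope. This is the decomposition of Sidney (1975). So nestedness costs nothing here, but CSSAG need not find this chain.

The AND version of CSSAG (Bi & Kwok, 2011, Algorithm 3) partitions the unassigned labels into groups, starting from singletons. It repeatedly selects a group of largest average score. If all parents of this group are assigned, it assigns the group. Otherwise, it merges the group with an unassigned parent group of smallest average score.

**Theorem 6.** *Under the AND rule with nonnegative scores, CSSAG obtains at least $(x/n)\,\mathrm{OPT}(x)$. For every integer $x$ with $2\le x\le n-2$, there are instances of depth two on which the optimum exceeds its value by a factor at least $(1-1/x)\,n/x-\epsilon$, for any $\epsilon>0$.*

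*Proof.* An assigned group has average score at least that of all labels unassigned at the time. So the average score of the unassigned mass never increases, and the first $x$ units collect at least a fraction $x/n$ of the total score. The total score is at least $\mathrm{OPT}(x)$.

For the example, let $t=n-x-1$ and $0<\delta<1/n$. The root has a child $p$ of score $0$, and children $z_1,\dots,z_t$ of score $\delta$. The node $p$ has children $a_1,\dots,a_{x-1}$ of score $1$. A last node $b$ has score $1+\delta$ and parents $p,z_1,\dots,z_t$.

CSSAG first merges $b$ with $p$. The average of this group stays below $1$, so each $a_i$ is selected in turn and merged into it. The average also stays above $\delta$, so the group then absorbs every $z_j$. The output is the constant $x/n$ on all non-root labels, and its value tends to $x^2/n$ as $\delta\to0$. The consistent set $\{p,a_1,\dots,a_{x-1}\}$ has score $x-1$. ∎

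At $x=2$, the factor tends to $(N-1)/4$. Theorem 1 of Bi & Kwok (2011) therefore already fails on six nodes.

## 5. Conclusion

In this paper, we determined how well a nested sequence of predictions can serve all label budgets on a DAG under the OR rule. For real-valued scores, the deterministic ratio is exactly $\sqrt{N/2-1}$ when $N\ge10$. The randomized ratio is determined up to an additive constant below $0.41$, and the pooled ratio up to a factor $1+o(1)$. With $k$ excess arcs, $k+1$ chains are necessary and sufficient for a guarantee independent of $N$.

For nonnegative scores, our bounds do not match. They place the pooled ratio between $2/\sqrt3$ and $e/(e-1)$, and we leave its exact value open. With either kind of score, a decoder that is optimal at every budget under the OR rule must sometimes withdraw labels as the budget grows.

## References

Baraniuk, R.G. and Jones, D.L. A signal-dependent time-frequency representation: Fast algorithm for optimal kernel design. *IEEE Transactions on Signal Processing*, 42(1):134–146, 1994.

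Bernstein, A., Disser, Y., Groß, M., and Himburg, S. General bounds for incremental maximization. *Mathematical Programming*, 191, 2022.

Bi, W. and Kwok, J.T. Multi-label classification on tree- and DAG-structured hierarchies. In *ICML*, 2011.

Bienkowski, M., Blikstad, J., Byrka, J., Costa, M., Disser, Y., and Lutz, A. Incremental submodular maximization: Better than greedy. arXiv:2606.28558, 2026.

Disser, Y., Griesbach, S.M., Klimm, M., and Lutz, A. Bicriterial approximation for the incremental prize-collecting Steiner-tree problem. arXiv:2407.04447, 2024.

Feigenbaum, J., Papadimitriou, C.H., and Shenker, S. Sharing the cost of multicast transmissions. *Journal of Computer and System Sciences*, 63(1), 2001.

Goel, A. and Estrin, D. Simultaneous optimization for concave costs: Single sink aggregation or single source buy-at-bulk. *Algorithmica*, 43, 2005.

Hassin, R. and Rubinstein, S. Robust matchings. *SIAM Journal on Discrete Mathematics*, 15(4), 2002.

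Kakimura, N. and Makino, K. Robust independence systems. *SIAM Journal on Discrete Mathematics*, 27(3), 2013.

Kobayashi, Y. and Takazawa, K. Randomized strategies for cardinality robustness in the knapsack problem. *Theoretical Computer Science*, 699, 2017.

Nemhauser, G.L., Wolsey, L.A., and Fisher, M.L. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14:265–294, 1978.

Sidney, J.B. Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. *Operations Research*, 23(2):283–298, 1975.

Vens, C., Struyf, J., Schietgat, L., Džeroski, S., and Blockeel, H. Decision trees for hierarchical multi-label classification. *Machine Learning*, 73(2):185–214, 2008.

Ye, Y., Ho, C., Jiang, C.-R., Lee, W.T., and Huang, H. Ranking hierarchical multi-label classification results with mLPRs. arXiv:2205.07833, 2022.
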